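# Sharp error estimates for Euler approximations in optimal control with first-order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler and modified Euler discretizations of a smooth nonlinear control problem with several state constraints, near a Lipschitz continuous extremal. We assume an independence condition for the active constraints, the strengthened Legendre condition, and positivity of the second variation on the critical cone. No finiteness assumption is made on the contact arcs or junction points. For Euler's scheme, the control error is $O(h)$ in $L^\infty$ on arbitrary meshes. On uniform meshes it is $O(h)$ in total variation, and under a stronger positivity condition we determine its leading term. For the modified Euler scheme on arbitrary meshes, the state error is $O(h^2)$ and the error in the cell means of the control is $O(h^{1+1/p})$ in $L^p$, $1\le p\le\infty$. These orders are sharp. We also prove that the derivative of the optimal control has bounded variation.

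## 1. Introduction

State constraints are a longstanding obstacle in the error analysis of discretized control problems. The optimal control typically has corners, the constraint multiplier is a measure, and the set of times at which a constraint is active may be complicated. The basic result is due to Dontchev and Hager [5, Theorem 2.1]. They assume smoothness, independence of the active constraints, and coercivity of the second variation along all solutions of the linearized state equation. They show that the Euler discretization on a uniform mesh then has a local solution whose control and integrated constraint multiplier have error $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$.

In this paper we keep their smoothness and independence assumptions. We weaken coercivity to the strengthened Legendre condition together with positivity on the critical cone, and we impose the discrete state constraint at all mesh points, including the last. We prove the following.

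- The Euler error is $O(h)$ in $L^\infty$ on every sufficiently fine mesh. On uniform meshes it is $O(h)$ in total variation. In particular, the densities of the discrete constraint multipliers converge with order one in $L^1$.
- On uniform meshes, under a condition still weaker than coercivity, the Euler error divided by $h$ converges to the solution of an explicit variational inequality.
- The first-order error disappears if the data are evaluated after an Euler half step. On arbitrary meshes, the state and adjoint errors are then $O(h^2)$, and the error in the cell means of the control is $O(h^{1+1/p})$ in $L^p$.

The closest earlier work is that of Bonnans and Festa [1], who raised the exponent $2/3$ to $1$. They assume either a strong second-order condition, or a weaker one combined with a scalar constraint, hypotheses on the junction points, and a constant step. Order one in $L^\infty$ is therefore known in those cases. Our $L^\infty$ estimate needs none of these alternatives. To our knowledge, the variation estimate, the leading term, and the second-order estimate are new even under coercivity.

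For convex problems, Hager [10] and Hager and Ianculescu [12] obtained orders up to $3/2$ in $L^2$ for dual finite element methods. Euler's scheme is analyzed for control constraints in [4] and for mixed constraints in [15]. For control constraints, Dontchev, Hager, and Veliov [7] proved second-order convergence of certain Runge–Kutta schemes, assuming that the derivative of the optimal control has bounded variation. In our setting this regularity is a conclusion. It goes beyond the Lipschitz continuity established in [11].

Our approach is to reduce the error equations to a system $\dot Y=S\lambda+q$ in which each component of $\lambda$ can jump only in the direction of the sign of the corresponding component of $Y$. We prove that this system is stable in every $L^p$ and in total variation. The main tool is a convex set of the kind used by Dupuis and Ishii [8] for the Skorokhod problem, together with its dual description; see also [9, 14]. The idea of this set is theirs, and we include a direct construction. The regularity result is a vector analogue of the bounded variation estimate for scalar obstacle problems [3]. The identification of the leading term uses the polyhedricity argument of Haraux [13] and Mignot [16].

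Section 2 states the results and Section 3 analyzes the abstract system. Section 4 proves regularity, Section 5 estimates the residual, and Section 6 proves stability. Section 7 constructs discrete minimizers. The proofs are completed in Section 8, and Section 9 shows that the orders are sharp.

## 2. The problem and its discretization

The problem is

$$
\text{minimize }\int_0^1\varphi(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x^0,\quad g(x(t))\le0\ \text{ on }[0,1],\tag{1}
$$

where $x(t)\in\mathbf R^n$, $u\in L^\infty([0,1];\mathbf R^m)$, and $g$ takes values in $\mathbf R^k$.

Vectors are columns, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L^p$ norm, and $\operatorname{Var}$ is the essential variation on $(0,1)$. The letter $c$ denotes constants independent of the mesh and of $p$. The index $i$ refers to a time level and $j$ to a constraint. Set

$$
G(x,u)=\nabla g(x)f(x,u),\qquad H(x,\psi,u,\nu)=\varphi(x,u)+\psi\cdot f(x,u)-\nu\cdot G(x,u).
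$$

The first two assumptions are those of [5].

**Smoothness.** *Problem (1) has a local solution $(x^*,u^*)\in W^{2,\infty}\times W^{1,\infty}$. On an open neighborhood $\Omega$ of its range, $\varphi$ and $f$ have Lipschitz derivatives through order two, and $g$ through order three. There are $\psi^*\in W^{2,\infty}$ and $\nu^*\in W^{1,\infty}$ such that $w^*=(x^*,\psi^*,u^*,\nu^*)$ and $y^*=g(x^*)$ satisfy*

$$
\dot\psi^*=-H_x(w^*),\qquad\psi^*(1)=0,\qquad H_u(w^*)=0,\tag{2}
$$

$$
\dot\nu^*\ge0,\qquad\nu^*(1)\le0,\qquad\dot\nu^*\cdot y^*=0,\qquad\nu^*(1)\cdot y^*(1)=0.\tag{3}
$$

Let $A=f_x$, $B=f_u$, $K=\nabla g$, and $R=H_{uu}$, all evaluated along $w^*$. Define

$$
\Gamma_j=\{t:y_j^*(t)=0\},\qquad\mathcal A(t)=\{j:t\in\Gamma_j\}.
$$

The multiplier of the state constraint is the nonnegative measure $\mu^*$ with density $\dot\nu^*$ and an atom $-\nu^*(1)$ at $t=1$. Let $\Gamma_j^+\subset\Gamma_j$ be the support of $\mu_j^*$.

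**Independence.** *No constraint is active at $t=0$, and for every $t\in[0,1]$ the rows $K_j(t)B(t)$, $j\in\mathcal A(t)$, are linearly independent.*

To state the third assumption, let

$$
\begin{aligned}
\mathcal B(x,u)&=\frac12\int_0^1\big(x\cdot H_{xx}(w^*)x+2x\cdot H_{xu}(w^*)u+u\cdot Ru\big)\,dt,\\
\mathcal M&=\{(x,u)\in H^1\times L^2:\dot x=Ax+Bu,\ x(0)=0\},\\
\mathcal K&=\{Y\in H^1:Y(0)=0,\ Y_j\le0\text{ on }\Gamma_j,\ Y_j=0\text{ on }\Gamma_j^+\text{ for all }j\}.
\end{aligned}
$$

**Positivity.** *The matrix $R(t)$ is positive definite for every $t\in[0,1]$, and $\mathcal B(x,u)>0$ for every nonzero $(x,u)\in\mathcal M$ with $Kx\in\mathcal K$.*

We say that **Strong Positivity** holds if, in addition, $\mathcal B(x,u)>0$ for every nonzero $(x,u)\in\mathcal M$ such that $K_jx=0$ on $\Gamma_j^+$ for all $j$. The coercivity assumption of [5] requires $\mathcal B(x,u)\ge\alpha\|u\|_2^2$ on all of $\mathcal M$, with $\alpha>0$. It implies that $R$ is positive definite [6, Lemma 2], and hence implies Strong Positivity.

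Let $0=t_0<\dots<t_N=1$ be any mesh. Put $h_i=t_{i+1}-t_i$, $h=\max h_i$, and $z_i'=(z_{i+1}-z_i)/h_i$. The discrete problem is

$$
\begin{gathered}
\text{minimize }\sum_{i=0}^{N-1}h_i\varphi^{h_i}(x_i,u_i)\\
\text{subject to}\quad x_i'=f^{h_i}(x_i,u_i),\quad g(x_{i+1})\le0\quad(0\le i<N),\qquad x_0=x^0.
\end{gathered}\tag{4}
$$

We assume that, for a fixed number $\theta$,

$$
\varphi^s=\varphi+\theta s\,\varphi_x\cdot f+O(s^2),\qquad f^s=f+\theta s\,f_xf+O(s^2)\quad\text{in }C^1(\Omega),\tag{5}
$$

after shrinking $\Omega$ if necessary. By Smoothness, (5) holds for

$$
(\varphi^s,f^s)(x,u)=(\varphi,f)\big(x+\theta sf(x,u),u\big).
$$

This is **Euler's scheme** when $\theta=0$ and the **modified Euler scheme** when $\theta=1/2$. The constraint $g(x_N)\le0$ is optional in [5]; its omission is treated in Remark 8.1.

Let $\mathcal H^s(x,u,\pi)=\varphi^s+\pi\cdot f^s$ and $\mathcal H=\varphi+\pi\cdot f$. A *KKT point* is a feasible point of (4) together with multipliers $\pi_0,\dots,\pi_{N-1}$ and $\mu_1,\dots,\mu_N$ such that

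$$
\pi_{i-1}=\pi_i+h_i\mathcal H_x^{h_i}(x_i,u_i,\pi_i)+\nabla g(x_i)^{\mathsf T}\mu_i\quad(0<i<N),\qquad\pi_{N-1}=\nabla g(x_N)^{\mathsf T}\mu_N,\tag{6}
$$

$$
\mathcal H_u^{h_i}(x_i,u_i,\pi_i)=0,\qquad\mu_i\ge0,\qquad\mu_i\cdot g(x_i)=0.\tag{7}
$$

We use the transformed multipliers of [5], with shifted indices:

$$
\nu_i=-\sum_{l>i}\mu_l,\qquad\psi_{i+1}=\pi_i+\nabla g(x_{i+1})^{\mathsf T}\nu_i\qquad(0\le i<N).\tag{8}
$$

Then (6) says that $\psi_N=0$ and

$$
\psi_i=\pi_i+h_i\mathcal H_x^{h_i}(x_i,u_i,\pi_i)+\nabla g(x_i)^{\mathsf T}\nu_i\tag{9}
$$

for $0<i<N$. We define $\psi_0$ by (9).

For a function $z$, let $\bar z_i$ be its mean over the cell $(t_i,t_{i+1})$, and let $\bar z$ be the corresponding step function. The *error* of a KKT point is $e=(\delta x,\delta\psi,\delta u,\delta\nu)$. Here $\delta x$ and $\delta\psi$ are continuous and piecewise linear, with nodal values $x_i-x^*(t_i)$ and $\psi_i-\psi^*(t_i)$. The step functions $\delta u$ and $\delta\nu$ have the values $u_i-\bar u_i^*$ and $\nu_i-\bar\nu_i^*$. We measure $e$ in

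$$
X_p=W^{1,p}\times W^{1,p}\times L^p\times L^p.
$$

**Theorem 2.1.** *Assume Smoothness, Independence, Positivity, and (5). Then $\dot u^*$ and $\dot\nu^*$ have bounded variation, and there are $\varepsilon,\bar h,c>0$ such that the following hold on every mesh with $h\le\bar h$.*

*(a) Problem (4) has a local minimizer which, with associated multipliers, is a KKT point satisfying $\|e\|_\infty\le\varepsilon$.*

*(b) Every KKT point with $\|e\|_\infty\le\varepsilon$ satisfies, for $1\le p\le\infty$,*

$$
\|\delta x\|_{W^{1,p}}+\|\delta\psi\|_{W^{1,p}}+\|\delta u\|_p+\|\delta\nu\|_p\le c\big(|1-2\theta|\,h+h^{1+1/p}\big).\tag{10}
$$

*(c) If the mesh is uniform, every such point also satisfies*

$$
\operatorname{Var}\delta\dot x+\operatorname{Var}\delta\dot\psi+\operatorname{Var}\delta u+\operatorname{Var}\delta\nu\le ch,\tag{11}
$$

$$
\sum_{i=1}^{N-1}\int_{t_i}^{t_{i+1}}\Big|\frac{\mu_i}h-\dot\nu^*(t)\Big|\,dt+|\mu_N+\nu^*(1)|\le ch.\tag{12}
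$$

For $\theta=1/2$, the case $p=1$ gives $\|\delta x\|_\infty+\|\delta\psi\|_\infty\le ch^2$. In (10), the cell means of $u^*$ and $\nu^*$ may be replaced by midpoint values. Indeed, the difference on a cell is at most $h_i$ times the variation of the derivative on that cell.

To describe the leading term, let $E(x,u,\pi)=\mathcal H_x\cdot f$. For $w=(x,\psi,u,\nu)$, define

$$
F(w)=(f,\,-H_x,\,H_u,\,G),\qquad P(w)=\Big(f_xf,\ -E_x+\sum_j\nu_j\nabla^2g_j\,f_xf,\ E_u,\ \nabla g\,f_xf\Big),
$$

where $E_x$ and $E_u$ are evaluated at $\pi=\psi-\nabla g(x)^{\mathsf T}\nu$. Given $\rho\in L^\infty$, let $\Sigma(\rho)$ be the set of $w\in X_2$ for which some $Y\in H^1$ satisfies

$$
(\dot x,\dot\psi,0,\dot Y)=\nabla F(w^*)w+\rho,\qquad x(0)=0,\quad\psi(1)=0,\quad Y(0)=0,\tag{13}
$$

$$
Y\in\mathcal K,\qquad\int_0^1\nu\cdot(\dot\eta-\dot Y)\,dt\ge0\quad\text{for all }\eta\in\mathcal K.\tag{14}
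$$

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, consider KKT points with $\|e\|_\infty\le\varepsilon$ on uniform meshes. For $1\le p<\infty$, the distance in $X_p$ from $e/h$ to $\Sigma\big((\theta-\frac12)P(w^*)\big)$ tends to zero with $h$. If Strong Positivity holds, this set has exactly one element $\hat w$, and $e=h\hat w+o(h)$ in $X_p$.*

## 3. Abstract setting

In this section $S(t)$, $0\le t\le1$, is a Lipschitz continuous symmetric $k\times k$ matrix with eigenvalues in $[\alpha,\beta]$, where $\alpha>0$.

**Lemma 3.1.** *Suppose $S$ is constant. There is a compact convex set $C=-C$ such that every outward normal $\xi$ to $C$ at a point $\zeta$ satisfies*

$$
\xi_j(S\zeta)_j\ge|\xi_j|,\qquad1\le j\le k.\tag{15}
$$

*The set $C$ lies between two balls about the origin whose positive radii depend only on $k,\alpha,\beta$.*

*Proof.* Write $|\zeta|_S^2=\zeta\cdot S\zeta$. For $J\subset\{1,\dots,k\}$, let $\Pi_J$ be the $S$-orthogonal projection onto the vectors supported in $J$, and let $Q_J=I-\Pi_J$. Define

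$$
a_0=0,\qquad a_{l+1}=a_l+\alpha^{-1}\big(1+\sqrt{\beta a_l}\big)^2,\qquad V_J(\zeta)=|Q_J\zeta|_S^2+a_{|J|},
$$

and let $C=\{\zeta:\max_JV_J(\zeta)\le a_k+1\}$. This set contains $\{|\zeta|_S\le1\}$ and is contained in $\{|\zeta|_S^2\le a_k+1\}$.

The origin satisfies the defining inequalities strictly. Hence the normal cone at a boundary point $\zeta$ is generated by the vectors $\xi=SQ_J\zeta$ for which $V_J(\zeta)$ is maximal. Condition (15) defines a convex cone, so it suffices to check these vectors.

For $j\in J$ we have $\xi_j=0$. The inequality $V_J\ge V_\emptyset$ gives $|\Pi_J\zeta|_S^2\le a_{|J|}$, so

$$
|S\zeta-\xi|\le\sqrt{\beta a_{|J|}}.
$$

For $j\notin J$, put $J'=J\cup\{j\}$ and $d=\Pi_{J'}Q_J\zeta=Q_J\zeta-Q_{J'}\zeta$. The inequality $V_J\ge V_{J'}$ gives $|d|_S^2\ge a_{|J|+1}-a_{|J|}$. On the other hand,

$$
|d|_S^2=d\cdot\xi=d_j\xi_j\le\alpha^{-1/2}|d|_S|\xi_j|.
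$$

Thus $|\xi_j|\ge1+\sqrt{\beta a_{|J|}}$, and (15) follows. $\square$

**Corollary 3.2.** *The interval $[0,1]$ can be divided into finitely many intervals, each with a norm $\Phi$ on $\mathbf R^k$ having the following property. If $t$ lies in the interval and $y_jz_j\ge0$ for all $j$, then some $\zeta\in\partial\Phi(y)$ satisfies $\zeta\cdot S(t)z\ge|z|/2$.*

*Proof.* Fix a point $t'$ in each interval, and let $C$ be the set associated with $S(t')$. Take the intervals so short that $|S(t)-S(t')|\max_C|\zeta|\le1/2$. Let $\Phi$ be the support function of $C$.

For $s>0$, let $\zeta^s$ maximize $(y+sz)\cdot\zeta$ over $C$. If $z_j\ne0$, then $y_j+sz_j$ is nonzero and has the sign of $z_j$. Hence (15) gives $z_j(S(t')\zeta^s)_j\ge|z_j|$. Any limit point of $\zeta^s$ as $s\to0$ has the required properties. $\square$

The next lemma is the main pointwise estimate. Its constant does not depend on the number or position of the jumps.

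**Lemma 3.3.** *Suppose $S$ is constant. On $[-r,r]$, let $\lambda$ be a step function continuous at $0$, and let $Y$ be Lipschitz with $\dot Y=S\lambda+q$. Assume that*

$$
Y_j(t)\big(\lambda_j(t+)-\lambda_j(t-)\big)\ge0\qquad(|t|<r,\ 1\le j\le k).
$$

*If $|q|\le M$ and $|Y-Y(0)|\le Mr$ on $[-r,r]$, then $|\lambda(0)|\le cM$, where $c$ depends only on $k,\alpha,\beta$.*

*Proof.* We may assume $M>0$. We use induction on $k$.

*Step 1.* Suppose some $Y_j$ has no zero in $(-r,r)$. Then $\lambda_j$ is monotone there. By the differential equation, the means of $\lambda$ over $[-r,-r/2]$ and $[r/2,r]$ are bounded by $cM$. Thus $|\lambda_j|\le cM$ on $(-r/2,r/2)$. If $k=1$, we are done. If $k>1$, delete equation $j$, move the terms containing $\lambda_j$ into $q$, and apply the induction hypothesis on $[-r/2,r/2]$.

*Step 2.* In the remaining case, $r_1:=\max_j|Y_j(0)|/M\le r$. Put

$$
\Lambda(t)=S^{-1}Y(0)+\int_0^t\lambda\,ds.
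$$

Then $|Y-S\Lambda|\le M|t|$ and $|\Lambda|\le cMr$. Let $|\cdot|_C$ be the norm with unit ball $C$. We claim that

$$
\phi(t)=\max\{|\Lambda(t)|_C,\ 2M|t|\}
$$

is convex. It is convex between the jumps of $\lambda$. It therefore suffices to find, near each jump point $t$, a convex minorant that agrees with $\phi$ at $t$.

If $\phi(t)=2M|t|$, take $2M|\cdot|$. Otherwise, let $\xi$ be a subgradient of $|\cdot|_C$ at $\Lambda(t)$. By (15),

$$
\xi_jY_j(t)\ge|\xi_j|\big(|\Lambda(t)|_C-M|t|\big).
$$

Whenever $\xi_j\ne0$, the number $Y_j(t)$ is thus nonzero and has the sign of $\xi_j$. It follows that $\xi\cdot(\lambda(t+)-\lambda(t-))\ge0$, and $\xi\cdot\Lambda$ is the required minorant.

Convexity and the bound $\phi(\pm r)\le cMr$ give $\phi(t)\le\phi(0)+cM|t|$. Hence

$$
|\Lambda(t)|+|Y(t)|\le cM(r_1+|t|).\tag{16}
$$

If $r_1=0$, divide by $|t|$ and let $t\to0$ to finish the proof.

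*Step 3.* Suppose $r_1>0$, and let $\chi(t)=(1-|t|/r_1)_+$. Integration by parts and the sign condition give $\int\lambda\cdot\frac d{dt}(\chi^2Y)\,dt\le0$. By (16), $|\dot\chi Y|\le cM$. Therefore

$$
\alpha\int\chi^2|\lambda|^2\,dt\le cM\int\chi|\lambda|\,dt,\qquad\text{so}\qquad\int\chi^2|\lambda|^2\,dt\le cM^2r_1.
$$

Consequently $|Y(t)-Y(0)|\le cM\sqrt{r_1|t|}$ for $|t|\le r_1/2$. There is thus $\gamma\in(0,1/2]$, depending only on $k,\alpha,\beta$, such that $|Y(t)-Y(0)|<Mr_1$ for $|t|\le\gamma r_1$. On this interval, a component with $|Y_j(0)|=Mr_1$ has no zero. Step 1 applies with $r$ and $M$ replaced by $\gamma r_1$ and $M/\gamma$. $\square$

Now fix a mesh. A *pair* $(Y,\lambda)$ consists of a continuous piecewise linear function $Y$ with $Y(0)=0$ and a step function $\lambda$ with cell values $\lambda_i$. Put $\lambda_N=0$ and $[\lambda]_i=\lambda_i-\lambda_{i-1}$. We call the pair *monotone* if

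$$
Y_j(t_i)[\lambda]_{ij}\ge0\qquad(1\le i\le N,\ 1\le j\le k).\tag{17}
$$

For any absolutely continuous $\eta$ with $\eta(0)=0$, summation by parts gives

$$
\int_0^1\lambda\cdot\dot\eta\,dt=-\sum_{i=1}^N\eta(t_i)\cdot[\lambda]_i.\tag{18}
$$

**Proposition 3.4.** *There are $\bar h,c>0$, depending only on $S$, with the following property. Let $(Y,\lambda)$ be a monotone pair on a mesh with $h\le\bar h$, and put $q=\dot Y-S\lambda$. Then there is a linear operator $T$ from $L^1$ to the step functions, depending on the pair, such that $\lambda=Tq$ and, for all $z\in L^p$, $1\le p\le\infty$,*

$$
\|Tz\|_p\le c\|z\|_p,\qquad\int_0^1Tz\cdot(STz+z)\,dt\le0.\tag{19}
$$

*Moreover,*

$$
\operatorname{Var}\lambda\le c\big(\|q\|_\infty+\operatorname{Var}\bar q\big).\tag{20}
$$

*Proof.* For each $(i,j)$, choose a line through the origin of $\mathbf R^2$ that contains $(Y_j(t_i),[\lambda]_{ij})$ and on which the product of the coordinates is nonnegative. Let $\mathcal V$ be the space of pairs $(W,\omega)$ for which each $(W_j(t_i),[\omega]_{ij})$ lies on the corresponding line. It has dimension $kN$, and all its elements are monotone.

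By (18), $\int\omega\cdot\dot W\le0$ on $\mathcal V$. Thus the map sending $(W,\omega)\in\mathcal V$ to the cell means of $\dot W-S\omega$ is injective, and hence bijective. Define $Tz=\omega$, where $(W,\omega)\in\mathcal V$ solves

$$
\dot W=\bar S\omega+\bar z.
$$

Then $\lambda=Tq$, the second inequality in (19) holds, and $\|\omega\|_2+\|\dot W\|_2\le c\|z\|_2$.

For the $L^\infty$ bound, extend the pair to $[-1,2]$. Reflect $W$ oddly and $\omega$ evenly at $0$, and $W$ evenly and $\omega$ oddly at $1$. The sign condition is preserved, since $\omega$ has no jump at $0$ and has the jump $2[\omega]_N$ at $1$. If $t\in(0,1)$ is not a node and $r\le1$, then on $[t-r,t+r]$,

$$
|\dot W-S(t)\omega|\le\|z\|_\infty+c(r+h)\|\omega\|_\infty,\qquad|W-W(t)|\le c\sqrt r\,\|z\|_\infty.
$$

Lemma 3.3 yields

$$
\|\omega\|_\infty\le c(r+h)\|\omega\|_\infty+cr^{-1/2}\|z\|_\infty.
$$

Fixing $r$ and $\bar h$ small proves the bound for $p=\infty$.

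Two elements of $\mathcal V$ satisfy $W_j(t_i)[\tilde\omega]_{ij}=\tilde W_j(t_i)[\omega]_{ij}$, because the corresponding points lie on one line through the origin. By (18) and the symmetry of $S$, we obtain $\int Tz\cdot\tilde z=\int z\cdot T\tilde z$. Duality gives the bound for $p=1$, and interpolation gives it for all $p$.

To prove (20), take an interval and a norm $\Phi$ from Corollary 3.2. Put $Y_i=Y(t_i)$ and $\phi_i=\Phi(Y_i)$. For each node in this interval with $0<i<N$, apply the corollary to $Y_i$ and $[\lambda]_i$. The subgradient inequality and the identity $Y_i'=\bar S_i\lambda_i+\bar q_i$ give

$$
\phi_i'-\phi_{i-1}'\ge\zeta\cdot(Y_i'-Y_{i-1}')\ge\tfrac12|[\lambda]_i|-c(h_{i-1}+h_i)\|\lambda\|_\infty-c|\bar q_i-\bar q_{i-1}|.
$$

The sum of the left sides telescopes and is at most $c\|\dot Y\|_\infty$. Since $\|\lambda\|_\infty+\|\dot Y\|_\infty\le c\|q\|_\infty$, summing over the finitely many intervals proves (20). $\square$

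## 4. Regularity and approximation preliminaries

From now on, the assumptions of Theorem 2.1 are in force. With $L=G_x(x^*,u^*)=\dot K+KA$, the equations in (13) read

$$
\begin{aligned}
\dot x&=Ax+Bu+\rho_1,\\
\dot\psi&=-H_{xx}x-H_{xu}u-A^{\mathsf T}\psi+L^{\mathsf T}\nu+\rho_2,\\
0&=H_{ux}x+Ru+B^{\mathsf T}\psi-(KB)^{\mathsf T}\nu+\rho_3,\\
\dot Y&=Lx+KBu+\rho_4.
\end{aligned}\tag{21}
$$

By Independence and compactness, there is $\varepsilon_0>0$ such that, for every $t$, the rows $K_j(t)B(t)$ with $y_j^*(t)\ge-2\varepsilon_0$ are independent. Define

$$
S_0=KBR^{-1}(KB)^{\mathsf T},\qquad D=\operatorname{diag}\big((-y_j^*-2\varepsilon_0)_+\big),\qquad S=S_0+D.
$$

If $\zeta\cdot S\zeta=0$, then $\zeta$ is supported on the indices just described and $(KB)^{\mathsf T}\zeta=0$, so $\zeta=0$. Thus $S$ satisfies the hypotheses of Section 3. Eliminating $u$ from the last equation in (21) gives

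$$
\dot Y=S\nu+q,\qquad q=C_1(x,\psi)+C_2\rho-D\nu,\tag{22}
$$

where $C_1$ and $C_2$ are Lipschitz matrix functions of $t$.

**Proposition 4.1.** *The functions $\dot\nu^*$, $\dot u^*$, and $\ddot y^*$ have bounded variation.*

*Proof.* Differentiating $(\dot x^*,\dot\psi^*,0,\dot y^*)=F(w^*)$ shows that $(\dot w^*,\dot y^*)$ satisfies (21) with $\rho=0$. By (3), $D\dot\nu^*=0$. Hence (22) gives

$$
\ddot y^*=S\dot\nu^*+d,\qquad d=C_1(\dot x^*,\dot\psi^*)\in W^{1,\infty}.
$$

For small $\tau>0$, define on $(0,1-\tau)$

$$
Y=y^*(\cdot+\tau)-y^*,\qquad z=\dot\nu^*(\cdot+\tau)-\dot\nu^*.
$$

Then $|\dot Y|\le c\tau$ and $|\ddot Y-Sz|\le c\tau$. By (3), $Y_jz_j\ge0$ almost everywhere.

Take an interval and a norm $\Phi$ from Corollary 3.2, and put $\phi=\Phi(Y)$. At almost every $t<1-\tau$ in this interval, the corollary and the subgradient inequality give

$$
\liminf_{s\to0}\frac{\phi(t+s)-2\phi(t)+\phi(t-s)}{s^2}\ge\zeta\cdot\ddot Y(t)\ge\tfrac12|z(t)|-c\tau.
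$$

The subgradient inequality also bounds these quotients below by $-c\|\ddot Y\|_\infty$. For small $s$, their integral over a compact subinterval of $(0,1-\tau)$ is at most twice the Lipschitz constant of $\phi$, hence at most $c\tau$. Fatou's lemma yields

$$
\int_0^{1-\tau}|\dot\nu^*(t+\tau)-\dot\nu^*(t)|\,dt\le c\tau.
$$

Thus $\dot\nu^*$ has bounded variation. The same follows for $\ddot y^*$ from the formula above, and for $\dot u^*$ from the third equation in (21). $\square$

We next modify $y^*$ so that it vanishes near its points of tangency. Let

$$
Z_j=\{t:y_j^*(t)=\dot y_j^*(t)=0\}.
$$

Since $y_j^*\le0$ and $0\notin\Gamma_j$, we have $\Gamma_j\setminus\{1\}\subset Z_j$. Put

$$
b_j(t)=y_j^*(t)\min\big\{1,\ \big(2-\operatorname{dist}(t,Z_j)/h\big)_+\big\},\qquad\tilde y=y^*-b,
$$

with $b_j=0$ if $Z_j$ is empty. Then $\tilde y_j\le0$, and $\tilde y_j$ vanishes on $\Gamma_j$ and within distance $h$ of $Z_j$. For small $h$, $b(0)=0$.

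**Lemma 4.2.** *For $1\le p\le\infty$, $\|\dot b\|_p\le ch^{1+1/p}$.*

*Proof.* Fix $j$ with $Z_j\ne\emptyset$. Let $s_1<s_2<\cdots$ be a maximal subset of $Z_j$ with gaps at least $h$. The finitely many intervals $I_l=[s_l-3h,s_l+3h]\cap[0,1]$ cover the support of $b_j$. Let $m_l=\|\ddot y_j^*\|_{L^\infty(I_l)}$. Taylor expansion at $s_l$ gives $|\dot b_j|\le chm_l$ on $I_l$. This proves the case $p=\infty$.

The function $\ddot y_j^*$ has mean zero on $[s_l,s_{l+1}]$. For every $l$ except the last, $m_l$ is therefore at most its variation on $I_l\cup[s_l,s_{l+1}]$. Each point belongs to at most nine of these intervals, so

$$
\sum_lm_l\le9\operatorname{Var}\ddot y_j^*+\|\ddot y_j^*\|_\infty.
$$

By Proposition 4.1, $\|\dot b_j\|_1\le ch^2$. Hölder's inequality gives the remaining cases. $\square$

## 5. Analysis of the residual

We compare both the discrete and the continuous extremal with the midpoint rule for $F$. Put $\kappa=\theta-\frac12$ and

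$$
w_i=\Big(\frac{x_i+x_{i+1}}2,\ \frac{\psi_i+\psi_{i+1}}2,\ u_i,\ \nu_i\Big).
$$

**Lemma 5.1.** *Suppose the discrete state equation, (8), and (9) hold. If $(x_i,u_i)$ remains in a fixed compact subset of $\Omega$, and $\psi_i,\nu_i$ remain bounded, then for small $h$,*

$$
\big(x_i',\ \psi_i',\ \mathcal H_u^{h_i}(x_i,u_i,\pi_i),\ g(x_i)'\big)=F(w_i)+\kappa h_iP(w_i)+O(h_i^2).\tag{23}
$$

*Proof.* Write $s=h_i$, $w_i=(\hat x,\hat\psi,u_i,\nu_i)$, and $\hat\pi=\hat\psi-\nabla g(\hat x)^{\mathsf T}\nu_i$. Functions without arguments are evaluated at $(\hat x,u_i,\hat\pi)$. The state equation and the average of (8) and (9) give

$$
x_i=\hat x-\tfrac s2f+O(s^2),\qquad\pi_i=\hat\pi-\tfrac s2\mathcal H_x+O(s^2).
$$

Since $E=\mathcal H_x\cdot\mathcal H_\pi$, its full gradient is $\nabla E=(\nabla\mathcal H)_xf+(\nabla\mathcal H)_\pi\mathcal H_x$. Taylor expansion and (5) therefore give

$$
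\nabla\mathcal H^s(x_i,u_i,\pi_i)=\nabla\mathcal H+\kappa s\nabla E+O(s^2).
$$

We also have $x_i'=\mathcal H_\pi^s(x_i,u_i,\pi_i)$. Subtracting (9) from (8) and expanding about $\hat x$, we find

$$
\psi_i'=-\mathcal H_x^s(x_i,u_i,\pi_i)+\sum_j\nu_{ij}\nabla^2g_j\,x_i'+O(s^2).
$$

Similarly, $g(x_i)'=\nabla g\,x_i'+O(s^2)$. Now use the identities $E_\pi=f_xf$, $H_u(w_i)=\mathcal H_u$, and $H_x(w_i)=\mathcal H_x-\sum_j\nu_{ij}\nabla^2g_jf$. $\square$

Given a KKT point, let $Y$ be the continuous piecewise linear function with

$$
Y(t_i)=g(x_i)-\tilde y(t_i).
$$

**Lemma 5.2.** *If $h$ and $\|e\|_\infty$ are sufficiently small, then $(Y,\delta\nu)$ is a monotone pair and $Y_j\le0$ on $\Gamma_j$. Moreover, $(e,Y)$ satisfies (13) with a residual that has, on cell $i$, the form*

$$
\rho(t)=\kappa h_iP(w^*(t))+\big(0,0,0,b(t_i)'\big)+O\big(h^2+|e(t)|^2\big).\tag{24}
$$

*Finally,*

$$
\|D\,\delta\nu\|_{W^{1,\infty}}\le c\|\delta\nu\|_1.\tag{25}
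$$

*Proof.* Put $\bar\nu_N^*=0$ and $\tilde\mu_i=\bar\nu_i^*-\bar\nu_{i-1}^*$ for $1\le i\le N$. Then $\tilde\mu_i$ is the integral with respect to $\mu^*$ of the piecewise linear hat function at $t_i$. In particular, $\tilde\mu_i\ge0$. If $\tilde\mu_{ij}>0$, then either $t_i$ is within distance $h$ of $Z_j$, or $t_i=1\in\Gamma_j$. In both cases $\tilde y_j(t_i)=0$. Hence

$$
Y_j(t_i)[\delta\nu]_{ij}=-g_j(x_i)\tilde\mu_{ij}-\tilde y_j(t_i)\mu_{ij}\ge0.
$$

If a closed cell meets $Z_j$, then $\tilde y_j$ vanishes at both its endpoints, so $Y_j\le0$ on that cell. If $1\in\Gamma_j$, then $Y_j(1)=g_j(x_N)\le0$. Thus $Y_j\le0$ on $\Gamma_j$.

Form $w_i^*$ in the same way as $w_i$, using the nodal values of $x^*,\psi^*$ and the cell means of $u^*,\nu^*$. It differs from the cell mean of $w^*$ by $O(h^2)$. Since $w^*$ and $\nabla F$ are Lipschitz, averaging the continuous equations gives

$$
\big(x^*(t_i)',\ \psi^*(t_i)',\ 0,\ y^*(t_i)'\big)=F(w_i^*)+O(h^2).
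$$

Subtract this from (23). The difference $\hat e_i=w_i-w_i^*$ is the value of $e$ at the midpoint of the cell. On that cell we obtain

$$
(\delta\dot x,\delta\dot\psi,0,\dot Y)=\nabla F(w^*(t))\hat e_i+\kappa h_iP(w^*(t))+\big(0,0,0,b(t_i)'\big)+O(h^2+|\hat e_i|^2).
$$

The first two components show that $|e(t)-\hat e_i|\le ch(h+|\hat e_i|)$. Replacing $\hat e_i$ by $e(t)$ proves (24).

For small $h$ and $\|e\|_\infty$, both $\mu_{ij}$ and $\tilde\mu_{ij}$ vanish whenever $y_j^*(t_i)<-\varepsilon_0$. Every point in the support of $D_{jj}$ therefore has a neighborhood in $[0,1]$, of fixed radius, on which $\delta\nu_j$ is constant. This constant is at most $c\|\delta\nu\|_1$ in magnitude, and (25) follows. $\square$

Lemma 4.2 and (24) give

$$
\|\rho\|_p\le c\big(|\kappa|h+h^{1+1/p}+\|e\|_\infty\|e\|_p\big).\tag{26}
$$

## 6. Stability of the linearized problem

Call $\nu\in L^2$ *admissible* if each $\nu_j$, extended by zero for $t>1$, is almost everywhere constant on each component of $(0,\infty)\setminus\Gamma_j$. The multiplier $\nu^*$ is admissible. So is any $\nu$ satisfying (14), since $\eta_j-Y_j$ can there be any test function supported in $(0,\infty)\setminus\Gamma_j$.

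**Lemma 6.1.** *(a) If $(0,\psi,0,\nu)$ solves (13) with $\rho=0$, and $\nu$ is admissible, then $\psi=0$ and $\nu=0$.*

*(b) We have $\Sigma(0)=\{0\}$. Under Strong Positivity, each $\Sigma(\rho)$ has at most one element.*

*Proof.* (a) Let $\tau\ge0$ be the smallest number such that $\nu=0$ almost everywhere on $(\tau,\infty)$. The adjoint equation gives $\psi=0$ on $[\tau,1]$. Suppose $\tau>0$. Near $\tau$, admissibility gives $\nu_j=0$ for $j\notin\mathcal A(\tau)$. The equation $(KB)^{\mathsf T}\nu=B^{\mathsf T}\psi$ and Independence then give $|\nu|\le c|\psi|$ there. By Gronwall's inequality, $\psi$ and $\nu$ vanish near $\tau$, a contradiction.

(b) Let $(x,\psi,u,\nu,Y)$ be the difference of two solutions of (13)–(14). It satisfies (21) with $\rho=0$, so $(x,u)\in\mathcal M$ and $Y=Kx$. Integrating $\frac d{dt}(\psi\cdot x)$ and adding the two variational inequalities gives

$$
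2\mathcal B(x,u)=\int_0^1\nu\cdot\dot Y\,dt\le0.
$$

For $\Sigma(0)$, take the second solution to be zero. Then $Y\in\mathcal K$, and Positivity gives $(x,u)=0$. In general, $Y_j=0$ on $\Gamma_j^+$, and Strong Positivity gives the same conclusion. Now apply (a). $\square$

Below, a superscript $h$ labels the terms of a sequence.

**Lemma 6.2.** *Consider a sequence of KKT points with $h\to0$ and $\|e^h\|_\infty\to0$, and let $\rho^h$ be their residuals. Suppose that $\tau^h>0$, that $e^h/\tau^h$ is bounded in $X_1$, and that $\rho^h/\tau^h\to\rho$ in $L^1$, where $\rho\in L^\infty$. Then a subsequence of $e^h/\tau^h$ converges in $X_1$ to an element of $\Sigma(\rho)$.*

*Proof.* Write $e^h/\tau^h=(x^h,\psi^h,u^h,\nu^h)$. Let $Y^h$ and $q^h$ be the corresponding functions in (22), also divided by $\tau^h$. We pass to subsequences without further mention.

By hypothesis and (25), the functions $x^h$, $\psi^h$, and $D\nu^h$ are bounded in $W^{1,1}$. Hence they converge in $L^1$ to bounded functions, and $q^h\to q$ in $L^1$ with $q\in L^\infty$.

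Let $T^h$ be the operator of Proposition 3.4 for $(Y^h,\nu^h)$, and put $\lambda^h=T^hq$. By (19),

$$
\|\nu^h-\lambda^h\|_1\le c\|q^h-q\|_1\to0,
$$

and $\lambda^h$ converges weakly in $L^2$ to some $\nu\in L^\infty$. Thus $\nu^h\rightharpoonup\nu$ in $L^1$. By (21), $u^h,\dot x^h,\dot\psi^h,\dot Y^h$ also converge weakly in $L^1$. In particular, $x^h,\psi^h,Y^h$ converge uniformly. The limits $w\in X_2$ and $Y$ satisfy (13) and $\dot Y=S\nu+q$.

We show that $Y\in\mathcal K$. Lemma 5.2 gives $Y_j\le0$ on $\Gamma_j$. Let $t\in\Gamma_j^+$. The unscaled discrete multipliers (8) converge uniformly to $\nu^*$, so there are nodes $t_i\to t$ with $\mu_{ij}>0$. At these nodes $g_j(x_i)=0$, and hence $Y_j^h(t_i)\ge0$. Therefore $Y_j(t)=0$.

Next we show that

$$
\int_0^1\nu\cdot\dot\eta\,dt\ge0\qquad\text{for all }\eta\in\mathcal K.\tag{27}
$$

Suppose first that $\eta$ is Lipschitz, $\eta_j\le0$ near $\Gamma_j$, and $\eta_j=0$ near $\Gamma_j^+$. The nodes with $\mu_{ij}>0$ approach $\Gamma_j$, and those with $\tilde\mu_{ij}>0$ are within $h$ of $\Gamma_j^+$. By (18), eventually

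$$
\tau^h\int_0^1\nu^h\cdot\dot\eta\,dt=-\sum_i\eta(t_i)\cdot(\mu_i-\tilde\mu_i)\ge0.
$$

This gives (27) for such $\eta$.

For general $\eta\in\mathcal K$, choose smooth $\zeta^l\to\eta$ in $H^1$ with $\zeta^l(0)=0$, and put

$$
\eta_j^l=\operatorname{sgn}(\zeta_j^l)\big(|\zeta_j^l|-\|\zeta^l-\eta\|_\infty-1/l\big)_+.
$$

These functions are of the kind just treated. They are bounded in $H^1$ and converge uniformly to $\eta$, so they converge weakly in $H^1$. This proves (27).

Finally, the second inequality in (19) gives

$$
\limsup\int\lambda^h\cdot S\lambda^h\le-\int\nu\cdot q=\int\nu\cdot S\nu-\int\nu\cdot\dot Y.
$$

The last integral is nonnegative by (27). By weak lower semicontinuity it must vanish, and $\lambda^h\to\nu$ strongly in $L^2$. Together with (27), this proves (14). It also gives $\nu^h\to\nu$ in $L^1$, and (21) then gives convergence in $X_1$. $\square$

**Lemma 6.3.** *If $h$ and $\|e\|_\infty$ are sufficiently small, then $\|e\|_{X_p}\le c\|\rho\|_p$ for $1\le p\le\infty$.*

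*Proof.* Suppose this fails for $p=1$. Then there is a sequence to which Lemma 6.2 applies with $\tau^h=\|e^h\|_{X_1}$ and limit residual zero. It produces an element of $\Sigma(0)$ of norm one, contradicting Lemma 6.1.

For general $p$, Proposition 3.4, (22), and (25) give

$$
\|\delta\nu\|_p\le c\big(\|\rho\|_p+\|e\|_{X_1}\big)\le c\|\rho\|_p.
$$

Also $\|\delta x\|_\infty+\|\delta\psi\|_\infty\le c\|e\|_{X_1}$. Equations (21) now bound $\delta u$, $\delta\dot x$, and $\delta\dot\psi$. $\square$

## 7. Existence of discrete minimizers

Positivity does not make the linearized problem convex, so we obtain discrete solutions by local minimization. Let $x_u$ and $\mathcal J(u)$ be the state and cost in (1) associated with $u$. The first lemma is a standard second-order sufficiency argument (compare [2]), in a form that permits infeasible controls.

**Lemma 7.1.** *There are $r_0,\gamma>0$ such that, whenever $\|u-u^*\|_\infty\le r_0$,*

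$$
\max\Big\{\mathcal J(u)-\mathcal J(u^*),\ \max_{j,t}g_j(x_u(t))\Big\}\ge\gamma\|u-u^*\|_2^2.
$$

*Proof.* Integration by parts, (2), (3), and Taylor expansion of $H$ give

$$
\mathcal J(u)-\mathcal J(u^*)+\int g(x_u)\cdot d\mu^*=\mathcal B(x_u-x^*,u-u^*)+o(\|u-u^*\|_2^2)\tag{28}
$$

as $\|u-u^*\|_\infty\to0$. If the lemma fails, there are $u^l\to u^*$ in $L^\infty$, with $\tau_l=\|u^l-u^*\|_2>0$, for which the maximum is at most $\tau_l^2/l$. Along a subsequence,

$$
v^l=(u^l-u^*)/\tau_l\rightharpoonup v\ \text{ in }L^2,\qquad\xi^l=(x_{u^l}-x^*)/\tau_l\to\xi\ \text{ uniformly}.
$$

Here $(\xi,v)\in\mathcal M$ and $K_j\xi\le0$ on $\Gamma_j$. By (28), $\int g(x_{u^l})\cdot d\mu^*\ge-c\tau_l^2$. Thus $\int K\xi\cdot d\mu^*\ge0$, and so $K\xi\in\mathcal K$.

Equation (28) also gives $\limsup\mathcal B(\xi^l,v^l)\le0$. Since $R$ is positive definite, $\mathcal B(\xi,v)\le0$, and Positivity gives $(\xi,v)=0$. But then $\mathcal B(\xi^l,v^l)=\frac12\int v^l\cdot Rv^l+o(1)$ has a positive lower limit, a contradiction. $\square$

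**Lemma 7.2.** *For every $\varepsilon>0$ and every sufficiently fine mesh, (4) has a local minimizer with multipliers for which $\|e\|_\infty\le\varepsilon$.*

*Proof.* It suffices to consider an arbitrary sequence of meshes with $h\to0$ and to find such minimizers, with $\|e\|_\infty\to0$, along a subsequence.

*Step 1: a strictly feasible direction.* Independence and a partition of unity give a continuous $v_0$ with $K_jBv_0<0$ on $\Gamma_j$ for each $j$. Let $v(t)=a\exp(at)v_0(t)$ and $(\xi,v)\in\mathcal M$. By variation of constants, $\exp(-at)\xi(t)\to B(t)v_0(t)$ as $a\to\infty$, uniformly on compact subsets of $(0,1]$. Fix $a$ so large that $K_j\xi<0$ on each $\Gamma_j$. For all small $s>0$,

$$
y^*+sK\xi<0\quad\text{and}\quad g(x_{u^*+sv})<0\qquad\text{on }[0,1].\tag{29}
$$

*Step 2: a restricted problem.* Add to (4) the constraints

$$
\delta u_i\cdot R(1)\delta u_i\le r^2,\qquad\text{where }\delta u_i=u_i-\bar u_i^*.\tag{30}
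$$

The number $r>0$ is small and fixed. For small $h$, these controls, regarded as step functions, lie in the neighborhood of Lemma 7.1, and their discrete trajectories stay in a compact subset of $\Omega$. By Gronwall's inequality, their discrete states and costs differ from $x_u$ and $\mathcal J(u)$ by $O(h)$.

By (29), for each fixed small $s$ the cell means of $u^*+sv$ are eventually feasible. The restricted problem therefore has a minimizer $u^h$. Since $s$ is arbitrary, $\limsup\mathcal J(u^h)\le\mathcal J(u^*)$. Also $g_j(x_{u^h})\le ch$. Lemma 7.1 gives $u^h\to u^*$ in $L^2$, and the states converge uniformly.

Fix a small $s$, and consider the direction $d_i=s\bar v_i-\delta u_i$. It points strictly into the constraints (30) and converges to $sv$ in $L^2$. The derivative of $g(x_i)$ in this direction is $sK(t_i)\xi(t_i)+o(1)$, uniformly in $i$. By (29), its active components are bounded above by a fixed negative number. The Mangasarian–Fromovitz condition thus holds. We obtain (6) and (7), except that stationarity becomes

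$$
\mathcal H_u^{h_i}(x_i,u_i,\pi_i)+\sigma_iR(1)\delta u_i=0.\tag{31}
$$

Here $\sigma_i\ge0$, and $\sigma_i=0$ when (30) is inactive. The derivative of the cost in the direction $d$ is bounded, so testing stationarity with $d$ bounds $\sum|\mu_i|$. Hence $\pi_i,\psi_i,\nu_i,\sigma_i$ are bounded, by constants that may depend on $r$.

*Step 3: convergence away from $t=1$.* By (23), the interpolated discrete adjoints are uniformly Lipschitz. The step functions formed from $\nu_i$ are bounded and nondecreasing. Along a subsequence, the former converge uniformly to some $\psi$, the latter converge pointwise to some $\nu$, and $u^h\to u^*$ almost everywhere.

Complementarity shows that $\nu$ is admissible. At almost every time, (30) is eventually inactive. Passing to the limit in (23) and (31), we find that $(x^*,\psi,u^*,\nu)$ satisfies (2). Since $H$ is affine in the multipliers, Lemma 6.1(a) gives $\psi=\psi^*$ and $\nu=\nu^*$.

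The discrete multipliers are monotone and are constant on a fixed neighborhood of $0$, and $\nu^*$ is continuous. Hence $\delta\nu\to0$ uniformly on compact subsets of $[0,1)$.

In the rest of the proof, $c$ and the constants in $O(\cdot)$ are independent of $r$, while $o(1)$ is uniform in $i$ for fixed $r$. Expanding (31) by means of (23) gives

$$
\big(R(t_i)+\sigma_iR(1)\big)\delta u_i=(KB)(t_i)^{\mathsf T}\delta\nu_i+O\big(r(|\delta u_i|+|\delta\nu_i|)\big)+o(1).\tag{32}
$$

For small $r$, it follows that

$$
(1+\sigma_i)|\delta u_i|\le c|\delta\nu_i|+o(1).\tag{33}
$$

*Step 4: convergence near $t=1$.* Choose indices $l<N$, depending on the mesh, such that $t_l\to1$ and $\max_{i\le l}|\delta\nu_i|\to0$. For $l\le i<N$, put

$$
\lambda_i=\nu_i-\nu_l=\delta\nu_i+o(1).
$$

These vectors are nonnegative and nondecreasing in $i$, and they are eventually supported in $\mathcal A(1)$. The last component of (23), together with (32) and (33), gives

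$$
(1+\sigma_i)\big(g(x_i)'-\dot y^*(1)\big)=S_0(1)\lambda_i+O(r|\lambda_i|)+o(1).
$$

For $l<i<N$, multiply by $\mu_i=\lambda_i-\lambda_{i-1}$. The left side is nonpositive, because $\mu_i\cdot g(x_i)'\le0$ and $\dot y_j^*(1)\ge0$ for $j\in\mathcal A(1)$. Sum over $i$, and write $\lambda=\lambda_{N-1}$. Since $\sum_{l<i<N}|\mu_i|\le c|\lambda|$ and $|\lambda_i|\le|\lambda|$, we obtain

$$
\tfrac12\lambda\cdot S_0(1)\lambda\le\sum_{l<i<N}(\lambda_i-\lambda_{i-1})\cdot S_0(1)\lambda_i\le cr|\lambda|^2+o(1)|\lambda|.
$$

By Independence, $S_0(1)$ is positive definite on vectors supported in $\mathcal A(1)$. If $r$ was chosen small enough, then $\lambda\to0$.

Thus $\delta\nu\to0$ uniformly, and (33) gives $\delta u\to0$ uniformly. The constraints (30) are eventually inactive, so $u^h$ is a local minimizer of (4) with the required multipliers. $\square$

## 8. Proofs of Theorems 2.1 and 2.2

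*Proof of Theorem 2.1.* The regularity assertion is Proposition 4.1. Lemma 6.3 and (26) give

$$
\|e\|_{X_p}\le c\big(|\kappa|h+h^{1+1/p}\big)+c\|e\|_\infty\|e\|_{X_p}.
$$

Choosing $\varepsilon$ small proves (b). Lemma 7.2 then gives (a).

Suppose the mesh is uniform. By (b), $\|e\|_{X_\infty}\le ch$, so the remainder in (24) is $O(h^2)$. Lemma 4.2 gives

$$
\|\rho\|_\infty\le ch,\qquad\operatorname{Var}\bar\rho\le ch+\frac2h\|\dot b\|_1+cNh^2\le ch.
$$

If $U$ is a fixed Lipschitz matrix and $\|z\|_\infty\le ch$, then $\overline{Uz}=\bar U\bar z+O(h^2)$. Therefore

$$
\operatorname{Var}\overline{Uz}\le c(h+\operatorname{Var}\bar z).\tag{34}
$$

From (22), (25), and (34), we obtain $\|q\|_\infty+\operatorname{Var}\bar q\le ch$. Now (20) gives $\operatorname{Var}\delta\nu\le ch$.

By (21), the step functions $\delta u$, $\delta\dot x$, and $\delta\dot\psi$ are linear combinations of $\delta x,\delta\psi,\delta\nu,\rho$ with Lipschitz coefficients. Taking cell means and using (34) proves (11).

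For (12), recall that $\mu_i-\tilde\mu_i=[\delta\nu]_i$. For $i<N$, the vector $\tilde\mu_i/h$ is a weighted mean of $\dot\nu^*$ over $[t_{i-1},t_{i+1}]$. The sum in (12) is therefore at most $\operatorname{Var}\delta\nu+ch\operatorname{Var}\dot\nu^*\le ch$. Finally, $\mu_N=-\nu_{N-1}=-\nu^*(1)+O(h)$. $\square$

*Proof of Theorem 2.2.* By (10), $e/h$ is bounded in $X_\infty$. By (24) and Lemma 4.2, $\rho/h\to\kappa P(w^*)$ in $L^1$. Apply Lemma 6.2 with $\tau^h=h$. Every sequence with $h\to0$ has a subsequence along which $e/h$ converges in $X_1$ to an element of $\Sigma(\kappa P(w^*))$. The bound in $X_\infty$ gives convergence in every $X_p$ with $p<\infty$. Under Strong Positivity, the limit is unique by Lemma 6.1(b). $\square$

**Remark 8.1.** Suppose the constraint at $t_N$ is omitted, as in the statement of [5, Theorem 2.1]. Then $\mu_N=0$ and $\nu_{N-1}=0$, so uniform convergence requires $\nu^*(1)=0$. Under this condition, Theorem 2.1 remains true with the right side of (10) replaced by $ch$. Three changes are needed.

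1. Step 4 of Lemma 7.2 is unnecessary, since monotonicity and $\nu^*(1)=0$ already give uniform convergence.
2. In Section 5, replace $\bar\nu_{N-1}^*$ by zero. This changes $e$ and $\rho$ by $O(h)$ on one cell. The pair remains monotone: its jump at $t_N$ vanishes, and $\tilde\mu_{N-1,j}>0$ still places $t_{N-1}$ within $h$ of $Z_j\cap\Gamma_j^+$.
3. The inequality $Y_j\le0$ on $\Gamma_j$ becomes $Y_j\le ch$. Lemma 6.2 then holds provided $h/\tau^h\to0$, and the proof of Lemma 6.3 gives $\|e\|_{X_p}\le c(\|\rho\|_p+h)$.

## 9. An example

Consider the problem

$$
\text{minimize }\int_0^1\big(\tfrac12u^2-x\big)\,dt\quad\text{subject to}\quad\dot x=u,\quad\dot z=z,\quad x(0)=-\tfrac1{18},\quad z(0)=1,\quad x\le0.
$$

Its solution and multipliers are

$$
u^*=(\tfrac13-t)_+,\quad x^*=-\tfrac12(u^*)^2,\quad z^*=\exp t,\quad\psi^*=(t-1,0),\quad\nu^*=\max\{t,\tfrac13\}-1.
$$

All our assumptions hold, as does the coercivity condition of [5].

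Use the scheme displayed after (5), with $\theta\ge0$, on a uniform mesh with $N=3l+1$. Then $t_l=\frac13-\frac h3$. The adjoint and stationarity equations reduce to

$$
\mu_i=u_i-u_{i-1}+h\quad(0<i<N),\qquad\mu_N=\theta h-u_{N-1}.
$$

For small $h$, the discrete solution is

$$
u_i=\frac13+\frac{h^2}{18t_l}-\Big(i+\frac12\Big)h\quad(i<l),\qquad u_i=0\quad(i\ge l).
$$

Indeed, this control gives $x_i<0$ and $\mu_i=0$ for $0<i<l$, and $x_i=0$ and $\mu_i\ge0$ for $i\ge l$. Its error tends to zero uniformly, and

$$
x_l-x^*(t_l)=\frac{h^2}{18},\qquad\delta u_l=-\frac h{18},\qquad\delta u_{l+1}=0.
$$

Consequently $\|\delta u\|_p\ge h^{1+1/p}/18$ and $\operatorname{Var}\delta u\ge h/18$. For the second state,

$$
z_N-z^*(1)=(1+h+\theta h^2)^N-\exp(1)=\big(\theta-\tfrac12\big)h\exp(1)+O(h^2).
$$

Thus both terms in (10) are needed, and neither the order in (11) nor the second-order state estimate can be improved.

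To see that Positivity is strictly weaker than coercivity, add $-2x^2$ to the integrand and take $x(0)=\frac14(\cos\frac23-1)$. Then $x^*(t)=\frac14\big(\cos(2(\frac13-t)_+)-1\big)$ is an extremal with $\Gamma_1^+=[\frac13,1]$, and $2\mathcal B=\int(\dot x^2-4x^2)\,dt$. This form is negative at $x=\sin(\pi t/2)$. It is positive for nonzero $x$ vanishing at $0$ and on $[\frac13,1]$, since $9\pi^2>4$. Hence Strong Positivity holds, although coercivity fails.

## References

[1] J. F. Bonnans and A. Festa, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., **55** (2017), pp. 445–471.

[2] J. F. Bonnans and A. Hermant, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **26** (2009), pp. 561–598.

[3] H. Brezis and D. Kinderlehrer, *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J., **23** (1974), pp. 831–844.

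[4] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., **31** (1993), pp. 569–603.

[5] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., **70** (2001), pp. 173–203.

[6] A. L. Dontchev, W. W. Hager, A. B. Poore, and B. Yang, *Optimality, stability and convergence in nonlinear control*, Appl. Math. Optim., **31** (1995), pp. 297–326.

[7] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., **38** (2000), pp. 202–226.

[8] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., **35** (1991), pp. 31–62.

[9] P. Dupuis and K. Ramanan, *Convex duality and the Skorokhod problem. I*, Probab. Theory Related Fields, **115** (1999), pp. 153–195.

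[10] W. W. Hager, *The Ritz–Trefftz method for state and control constrained optimal control problems*, SIAM J. Numer. Anal., **12** (1975), pp. 854–867.

[11] W. W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., **17** (1979), pp. 321–337.

[12] W. W. Hager and G. D. Ianculescu, *Dual approximations in optimal control*, SIAM J. Control Optim., **22** (1984), pp. 423–465.

[13] A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan, **29** (1977), pp. 615–631.

[14] P. Krejčí and A. Vladimirov, *Lipschitz continuity of polyhedral Skorokhod maps*, Z. Anal. Anwendungen, **20** (2001), pp. 817–844.

[15] K. Malanowski, C. Büskens, and H. Maurer, *Convergence of approximations to nonlinear optimal control problems*, in Mathematical Programming with Data Perturbations, A. V. Fiacco, ed., Marcel Dekker, New York, 1997, pp. 253–284.

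[16] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Functional Analysis, **22** (1976), pp. 130–185.
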